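# A short proof of the approximation theorem for spline generated framelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen identified the spaces of best $n$-term approximation in $L_p(\mathbb R)$, $1<p<\infty$, by compactly supported tight framelets built from the B-spline of order $r$. For rates below $r$, these are interpolation spaces between $L_p$ and a homogeneous Besov space, and that Besov space consists of the functions with sparse framelet expansions. We give an elementary proof. Its main step shows that a truncated frame expansion, corrected on polynomials, reproduces a piecewise polynomial up to two small errors. The original theorem uses twofold oversampling and a positive lower bound on the fundamental function. Our proof needs neither, and it makes no assumption on vanishing moments.

*Key words and phrases.* Tight wavelet frames, splines, nonlinear approximation, Jackson and Bernstein inequalities, Besov spaces.

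## 1. Introduction

We study the rate at which a function in $L_p:=L_p(\mathbb R)$, $1<p<\infty$, can be approximated by $n$ elements of a compactly supported tight frame of splines of order $r$. For wavelet bases the answer is given by Besov spaces [5]. For frames, the generators may have a single vanishing moment, so a very smooth function need not have correspondingly small canonical coefficients. A better expansion has to be found.

Gribonval and Nielsen [10, Theorem 4.1] found one in the twice oversampled system, assuming that the fundamental function $\Theta$ of the frame is bounded away from zero. They study the common zeros of the masks and use Bezout's identity to express a wavelet of Chui–Wang type through framelets. Their proof then draws on Littlewood–Paley theory for that wavelet, on vaguelettes and Calderón–Zygmund operators, on two theorems of Petrushev [13, 14], and on an embedding theorem for general dictionaries. The closest later works are [2], on bi-framelets, and [3], on wave packets generated by a refinable function. Both again use oversampling to pass the limit set by the vanishing moments.

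Our proof uses none of these tools. Let $P_j$ be the frame expansion truncated to the levels below $j$. Although $P_J$ need not reproduce the polynomials of degree less than $r$, it maps them bijectively onto themselves when $J$ is large. Given a piecewise polynomial $g$ with integer breakpoints, apply $P_J^{-1}$ to each piece and call the result $\tilde g$. Then
$$
g=(P_J-P_{-J})\tilde g+(g-P_J\tilde g)+P_{-J}\tilde g .
$$
The first term is a framelet sum over $2J$ levels. The second is small because it is concentrated near the breakpoints, and the third is small because it is a coarse average. Iteration gives a sparse expansion.

We quote only two textbook results, Whitney's inequality and the abstract Jackson–Bernstein theorem. Neither concerns frames. The argument works in the framelet system itself and never involves $\Theta$. It therefore also answers the question in [10, Section 5] of whether oversampling can be avoided. We have not found this strengthening in the literature. Throughout, the Besov space carries its homogeneous quasi-norm, which is how the theorem of [10] must be read (Remark 2.1).

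Several ingredients are borrowed. Truncated frame expansions are studied as quasi-interpolants in [4]. Inverting a shift-invariant operator on polynomials is a standard device of Strang–Fix theory [1]. The iteration is that of the open mapping theorem; it was applied to affine systems by Filippov and Oswald [9] and, together with quasi-interpolation, by Laugesen [12]. A related perturbation method appears in [14].

Section 2 fixes notation and proves some classical estimates for piecewise polynomials. Section 3 constructs the sparse expansion. The main theorem is stated and deduced in Section 4, and Section 5 contains concluding remarks.

## 2. Framelets and nonlinear approximation

Fix an integer $r\ge1$ and numbers $1<p<\infty$ and $0<\alpha<r$. Put
$$
1/\tau=\alpha+1/p,\qquad l=\lfloor\alpha\rfloor+1\le r,\qquad \mu=\min(1,\tau).
$$
Constants $C$ may depend on these parameters and on the dictionary. Dependence on the auxiliary quantities $M$, $J$, $\varepsilon$ is shown by a subscript.

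### 2.1. B-spline generated framelets

Let $\Pi_d$ be the polynomials of degree less than $d$, with $\Pi_0=\{0\}$. Let $\mathcal I_j$ be the family of intervals $2^{-j}[k,k+1)$, $k\in\mathbb Z$. We write $\mathcal S_j$ for the functions that agree with an element of $\Pi_r$ on each $I\in\mathcal I_j$. The splines among them form the space $\mathcal V_j=\mathcal S_j\cap C^{r-2}$, with $\mathcal V_j=\mathcal S_j$ if $r=1$. No decay is required. The spaces $\mathcal V_j$ increase with $j$. They are closed under uniform convergence, being finite dimensional on bounded intervals.

Let $\phi_r\in\mathcal V_0$ be the cardinal B-spline of order $r$. For a finite set $F$ of functions and an integer $R\ge1$, define
$$
X_R(F)=\{2^{j/2}\eta(2^j\cdot-k/R):\eta\in F,\ j,k\in\mathbb Z\},\qquad X(F)=X_1(F).
$$
Allowing all real shifts gives $X_\infty(F)$. Allowing in addition all nonzero real dilations gives $\overline X(F)$.

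Throughout, $\Psi$ is a finite set of nonzero finite linear combinations of the functions $\phi_r(2\cdot-k)$, and $X(\Psi)$ is a tight frame for $L_2$. We call $X(\Psi)$ a **spline framelet system of order $r$**. This is the setting of [10, Section 2.2]. Write $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ and normalize the frame bound to be one. Then, unconditionally in $L_2$,
$$
f=\sum_{j\in\mathbb Z}Q_jf,\qquad Q_jf:=\sum_{\psi\in\Psi}\sum_{k\in\mathbb Z}\langle f,\psi_{j,k}\rangle\psi_{j,k}.\tag{2.1}
$$
We fix an integer $A$ such that each $\psi\in\Psi$ is supported in an interval of length $A$.

### 2.2. Nonlinear approximation with dictionaries

For a dictionary $\mathcal D\subset L_p$, let $\Sigma_n(\mathcal D)$ be the set of linear combinations of at most $n$ of its elements. Let $\sigma_n(f,\mathcal D)_p$ be the $L_p$ distance from $f$ to this set. The **approximation space** $\mathcal A_q^\gamma(L_p,\mathcal D)$ is defined by the quasi-norm
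$$
\|f\|_p+\big\|\{n^{\gamma-1/q}\sigma_n(f,\mathcal D)_p\}_{n\ge1}\big\|_{\ell_q}.
$$

For finite $R$, define the $L_p$-normalized synthesis operators
$$
T_Rc=\sum_{\psi,j,k}c_{\psi,j,k}\,2^{j/p}\psi(2^j\cdot-k/R),\qquad T=T_1 .
$$
We call $j$ the level of the index $(\psi,j,k)$. The **sparsity space** $\mathcal K_\tau^\tau(L_p,X_R(\Psi))$ consists of the $L_p$ limits of finite sums $T_Rc$ with $\|c\|_{\ell_\tau}\le M$ for some $M$. Its quasi-norm is the infimum of such $M$.

Let $\Delta_hf=f(\cdot+h)-f$ and $\omega_l(f,t)_\tau=\sup_{0<h\le t}\|\Delta_h^lf\|_\tau$. The **Besov space** $B=B_\tau^\alpha(L_\tau)$ consists of the $f\in L_p$ for which
$$
|f|_B:=\Big(\int_0^\infty\big(t^{-\alpha}\omega_l(f,t)_\tau\big)^\tau\frac{dt}t\Big)^{1/\tau}<\infty ,
$$
and it is quasi-normed by $|\cdot|_B$. Since $\omega_l$ is monotone in $t$,
$$
|f|_B\asymp\|\{w_m(f)\}_{m\in\mathbb Z}\|_{\ell_\tau},\qquad w_m(f):=2^{m\alpha}\omega_l(f,2^{-m})_\tau .
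$$

*Remark 2.1.* The Jackson and Bernstein inequalities (2.11) and (2.12) of [10] are stated with $|f|_B$, whereas Definition 2.7 there adds $\|f\|_\tau$ to the norm. That term must be omitted in the main theorem. Indeed, the dilations
$$
U_jf=2^{j/p}f(2^j\cdot)
$$
are isometries of the approximation and sparsity spaces of all our dictionaries. But they multiply the quasi-norm of $L_\tau$ by $2^{-j\alpha}$, and that of $(L_p,L_\tau)_{\gamma/\alpha,q}$ by $2^{-j\gamma}$. Both factors are unbounded as $j\to-\infty$. We return to the inhomogeneous space in Section 5.1.

### 2.3. Elements of interpolation theory

The space $(L_p,B)_{\theta,q}$ has quasi-norm $\|t^{-\theta}K(f,t)\|_{L_q(dt/t)}$, where $K(f,t)=\inf_{g\in B}(\|f-g\|_p+t|g|_B)$. We shall see that $B\hookrightarrow L_p$. Suppose that, for all $n\ge1$,
$$
\sigma_n(f,\mathcal D)_p\le Cn^{-\alpha}|f|_B,\qquad f\in B,\tag{2.2}
$$
$$
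|S|_B\le Cn^\alpha\|S\|_p,\qquad S\in\Sigma_n(\mathcal D).\tag{2.3}
$$
The abstract Jackson–Bernstein theorem [6, Chapter 7, Theorem 9.1] then gives, with equivalent quasi-norms,
$$
\mathcal A_q^\gamma(L_p,\mathcal D)=(L_p,B)_{\gamma/\alpha,q},\qquad 0<\gamma<\alpha,\quad 0<q\le\infty .
$$

### 2.4. Besov spaces and piecewise polynomials

Whitney's inequality, in its averaged form [6, Chapters 6 and 12], states that
$$
\inf_{\pi\in\Pi_l}\|f-\pi\|_{L_\tau(I)}^\tau\le\frac C{|I|}\int_0^{|I|}\!\!\int_I|\Delta_h^lf(x)|^\tau\,dx\,dh\tag{2.4}
$$
for every bounded interval $I$ and every $f$ locally in $L_\tau$.

Because $\Pi_r$ is finite dimensional, $\|\pi\|_{L_s(I)}\asymp|I|^{1/s}\|\pi\|_{L_\infty(I)}$ for $\pi\in\Pi_r$ and each fixed $s>0$. Hence, for $g\in\mathcal S_j$,
$$
[g]_j:=2^{j\alpha}\|g\|_\tau\asymp\Big(\sum_{I\in\mathcal I_j}\|g\|_{L_p(I)}^\tau\Big)^{1/\tau}.\tag{2.5}
$$

The next three results are classical in substance [5, 7, 15], and we include their proofs. The pointwise splitting in the first proof is of the kind used by Hedberg [11] and by DeVore and Ron [8].

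**Lemma 2.2.** *Let $\{g_\lambda\}$ be a countable family of functions, each assigned a level $j(\lambda)\in\mathbb Z$. Suppose that $|g_\lambda|\le M2^{j(\lambda)/p}\chi_{E_\lambda}$, where $|E_\lambda|\le M2^{-j(\lambda)}$, and that no point lies in more than $M$ sets $E_\lambda$ of the same level. Then*
$$
\Big\|\sum_\lambda|c_\lambda g_\lambda|\Big\|_p\le C_M\|c\|_{\ell_\infty}^{1-\tau/p}\|c\|_{\ell_\tau}^{\tau/p}\le C_M\|c\|_{\ell_\tau}.
$$

*Proof.* Assume $\|c\|_{\ell_\infty}=1$ and put $G=\sum_\lambda|c_\lambda|^\tau2^{j(\lambda)}\chi_{E_\lambda}$, so that $\int G\le M\|c\|_{\ell_\tau}^\tau$. If $x\in E_\lambda$, then $|c_\lambda|\le\min\{1,(2^{-j(\lambda)}G(x))^{1/\tau}\}$. Therefore
$$
\sum_\lambda|c_\lambda g_\lambda(x)|\le M^2\sum_{j\in\mathbb Z}\min\{2^{j/p},\,2^{-j\alpha}G(x)^{1/\tau}\}\le C_MG(x)^{1/p},
$$
as one sees by splitting the sum at $2^j=G(x)$. Take $p$-th powers and integrate. ∎

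In particular, for $c\in\ell_\tau$ the series $T_Rc$ converges absolutely a.e. and in $L_p$, and $T_R:\ell_\tau\to L_p$ is bounded.

**Lemma 2.3.** *Let $\beta=\min(l,1/\tau)$, so that $\beta>\alpha$. If $S=\sum_i\pi_i\chi_{I_i}$, where $\pi_i\in\Pi_r$ and the $I_i$ are disjoint bounded intervals, then*
$$
\omega_l(S,t)_\tau^\tau\le C\sum_i\min(1,t/|I_i|)^{\beta\tau}\,\|S\|_{L_\tau(I_i)}^\tau .
$$

*Proof.* At any point, at most $l+1$ of the functions $\Delta_h^l(\pi_i\chi_{I_i})$ are nonzero. So it suffices to treat one piece. By scaling, take $I=[0,1)$ and $\|\pi\|_{L_\tau(I)}=1$. For all $h$ we have $\|\Delta_h^l(\pi\chi_I)\|_\tau\le C$. For $h<1$, the difference is $O(1)$ within distance $lh$ of the endpoints, is $O(h^l)$ on the rest of $I$, and vanishes elsewhere. Thus $\|\Delta_h^l(\pi\chi_I)\|_\tau^\tau\le C(h+h^{l\tau})\le Ch^{\beta\tau}$. ∎

**Proposition 2.4.**

(a) *If $f_j\in\mathcal S_j$ and $N:=(\sum_{j\in\mathbb Z}[f_j]_j^\tau)^{1/\tau}<\infty$, then $f=\sum_jf_j$ converges absolutely a.e., and $\|f\|_p+|f|_B\le CN$.*

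(b) *Every $f\in B$ is such a sum with $N\le C|f|_B$. In particular, $\|f\|_p\le C|f|_B$.*

*Proof.* (a) Apply Lemma 2.2 to the nonzero pieces $f_j\chi_I$, $I\in\mathcal I_j$, normalized in $L_p$. By (2.5), this gives the convergence and the bound on $\|f\|_p$. Lemma 2.3 gives $w_m(f_j)\le C2^{-\delta|m-j|}[f_j]_j$ with $\delta=\min(\alpha,\beta-\alpha)>0$. Hence
$$
w_m(f)^\mu\le C\sum_j2^{-\delta\mu|m-j|}[f_j]_j^\mu .
$$
Convolution with a summable sequence is bounded on $\ell_{\tau/\mu}$, so $|f|_B\le CN$.

(b) On each $I\in\mathcal I_j$, let $g_j$ be a best $L_\tau(I)$ approximation to $f$ from $\Pi_l\subset\Pi_r$. Summing (2.4) over $I$ gives $\|f-g_j\|_\tau\le C2^{-j\alpha}w_j(f)$. So $f_j:=g_j-g_{j-1}\in\mathcal S_j$ satisfies $[f_j]_j\le C(w_j(f)+w_{j-1}(f))$, and $N\le C|f|_B$.

As $j\to\infty$, we have $g_j\to f$ a.e., because $\sum_{j\ge0}\|f-g_j\|_\tau^\tau<\infty$. As $j\to-\infty$, we have $g_j\to0$ uniformly, because
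$$
\|g_j\|_{L_\infty(I)}\le C2^{j/\tau}\|f\|_{L_\tau(I)}\le C2^{j/p}\|f\|_p,\qquad I\in\mathcal I_j.\tag{2.6}
$$
Thus $f=\sum_jf_j$. ∎

## 3. Expanding piecewise polynomials in the framelet system

The goal of this section is a sparse expansion in $X(\Psi)$ itself.

**Theorem 3.1.** *Let $X(\Psi)$ be a spline framelet system of order $r>\alpha$. Every $f\in B$ can be written as $f=Tc$ with $\|c\|_{\ell_\tau}\le C|f|_B$.*

By Proposition 2.4, it will be enough to expand a piecewise polynomial approximately. The following statement does this, and we prove it at the end of the section.

**Proposition 3.2.** *For every $\varepsilon>0$ there are an integer $J\ge1$ and a constant $C_\varepsilon$ such that every $g\in\mathcal S_j\cap L_\tau$, $j\in\mathbb Z$, has a decomposition*
$$
g=Tc+u+v,\qquad u\in\mathcal S_{j+J},\quad v\in\mathcal S_{j-J},
$$
*where $c$ is supported on the levels $j-J,\dots,j+J-1$, and*
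$$
\|c\|_{\ell_\tau}\le C_\varepsilon[g]_j,\qquad [u]_{j+J}+[v]_{j-J}\le\varepsilon[g]_j .
$$

*Proof of Theorem 3.1.* Write $f=\sum_jf_j$ as in Proposition 2.4(b), and decompose $f_j=Tc^j+u_j+v_j$ by Proposition 3.2. At most $2J$ of the sequences $c^j$ are nonzero at any index, so $\|\sum_j|c^j|\|_{\ell_\tau}\le C_\varepsilon|f|_B$. Put $c=\sum_jc^j$. All the series involved converge absolutely a.e., and
$$
f-Tc=\sum_j(u_{j-J}+v_{j+J}),\qquad u_{j-J}+v_{j+J}\in\mathcal S_j .
$$
Proposition 2.4(a) shows that $f-Tc\in B$ and $|f-Tc|_B\le C\varepsilon|f|_B$. Fix $\varepsilon$ so that $C\varepsilon\le1/2$.

Now apply the same step to the remainder, and repeat. This gives sequences $c^{(n)}$, $n\ge0$, with
$$
\|c^{(n)}\|_{\ell_\tau}\le C2^{-n}|f|_B,\qquad \Big|f-T\sum_{i<n}c^{(i)}\Big|_B\le2^{-n}|f|_B .
$$
The series $\sum_nc^{(n)}$ converges in $\ell_\tau$, and its sum has quasi-norm at most $C|f|_B$. Since $B\hookrightarrow L_p$ and $T:\ell_\tau\to L_p$ is bounded, $T$ maps this sum to $f$. ∎

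To prove Proposition 3.2, define for locally square integrable $f$
$$
P_jf:=f-\sum_{i\ge j}Q_if .
$$
This operator is **local**: on a bounded interval $E$, every term depends only on the values of $f$ within distance $A2^{-j}$ of $E$. When working on $E$ we may therefore replace $f$ by a compactly supported function. By (2.1), the series then converges in $L_2(E)$, and $P_jf\to f$ in $L_2(E)$ as $j\to\infty$. Also, $P_j$ commutes with the shift by $2^{-j}$, since each $Q_i$ with $i\ge j$ does.

For an interval $I$, let $I^*$ be the concentric interval of length $(2A+1)|I|$.

**Lemma 3.3.**

(a) *We have $P_jf\in\mathcal V_j$, and $\|P_jf\|_{L_\infty(I)}\le C2^j\int_{I^*}|f|$ for $I\in\mathcal I_j$.*

(b) *For all large $J$, the operator $P_J$ maps $\Pi_r$ bijectively onto itself, and its inverse on $\Pi_r$ satisfies $\|P_J^{-1}\pi\|_{L_\infty(I)}\le2\|\pi\|_{L_\infty(I)}$ for all $I\in\mathcal I_0$.*

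*Proof.* (a) By locality we may assume that $f$ has compact support and, for the estimate, that it vanishes outside $I^*$. Then (2.1) gives $P_jf=\sum_{i<j}Q_if$. Here $Q_if\in\mathcal V_{i+1}\subset\mathcal V_j$ and $\|Q_if\|_\infty\le C2^i\|f\|_1$. So the series converges uniformly, and both claims follow.

(b) We first show by induction that $P_J\Pi_d\subset\Pi_d$ for $0\le d\le r$. The case $d=0$ is trivial. Let $\pi\in\Pi_d$ with $d\ge1$, and write $\Delta=\Delta_{2^{-J}}$. Then $\Delta P_J\pi=P_J\Delta\pi$ lies in $\Pi_{d-1}$, so it equals $\Delta\rho$ for some $\rho\in\Pi_d$. Thus the spline $P_J\pi-\rho\in\mathcal V_J$ has period $2^{-J}$. Its derivative of order $r-1$ takes the same constant value on every interval of $\mathcal I_J$, so the spline is a polynomial. Being periodic, it is constant. Hence $P_J\pi\in\Pi_d$.

On the finite dimensional space $\Pi_r$, the operators $P_J$ converge to the identity. This gives invertibility and the bound on $[0,1)$ for large $J$. The bound transfers to every $I\in\mathcal I_0$, because $P_J$ commutes with integer shifts. ∎

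*Proof of Proposition 3.2.* The dilation $U_j$ maps $\mathcal S_i$ onto $\mathcal S_{i+j}$, with $[U_jg]_{i+j}=[g]_i$. It also raises the level of each $L_p$-normalized framelet by $j$. We may therefore assume $j=0$.

Take $J$ so large that Lemma 3.3(b) applies and $2^J>2A+1$. Write
$$
g=\sum_k\pi_k\chi_{[k,k+1)},\qquad \tilde g:=\sum_k(P_J^{-1}\pi_k)\chi_{[k,k+1)},\qquad m_k:=\|\pi_k\|_{L_\infty[k,k+1)} .
$$
Then $\|m\|_{\ell_\tau}\asymp[g]_0$, and $|\tilde g|\le2m_k$ on $[k,k+1)$. By the definition of $P_j$,
$$
g=\sum_{-J\le i<J}Q_i\tilde g+u+v,\qquad u:=g-P_J\tilde g,\quad v:=P_{-J}\tilde g .
$$
Lemma 3.3(a) shows that $u\in\mathcal S_J$ and $v\in\mathcal S_{-J}$. We estimate the three terms.

*The framelet sum.* It equals $Tc$, where $c_{\psi,i,n}=2^{i/2-i/p}\langle\tilde g,\psi_{i,n}\rangle$ for $-J\le i<J$ and $c$ is zero on other levels. Each coefficient is bounded by $C_J$ times the largest $m_k$ for which $[k,k+1)$ meets the support of $\psi_{i,n}$. Each unit interval meets at most $C_J$ of these supports. Hence $\|c\|_{\ell_\tau}\le C_J[g]_0$.

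*The fine error.* At points of $[k,k+1)$ farther than $A2^{-J}$ from the integers, locality gives $P_J\tilde g=P_JP_J^{-1}\pi_k=\pi_k$, so $u=0$ there. Within distance $A2^{-J}$ of the integer $k$, Lemma 3.3(a) gives $|u|\le C(m_{k-1}+m_k)$. Therefore
$$
[u]_J\le C2^{J\alpha}2^{-J/\tau}\|m\|_{\ell_\tau}\le C2^{-J/p}[g]_0 .
$$

*The coarse error.* Let $s=\max(1,\tau)$, and note that $s<p$. For $I\in\mathcal I_{-J}$, Lemma 3.3(a) and Hölder's inequality with exponent $s$ give
$$
\|v\|_{L_\infty(I)}\le C2^{-J}\sum_{k\in I^*}m_k\le C2^{-J/s}\Big(\sum_{k\in I^*}m_k^\tau\Big)^{1/\tau},
$$
where we also used $\|\cdot\|_{\ell_s}\le\|\cdot\|_{\ell_\tau}$. The intervals $I^*$ have bounded overlap, so
$$
[v]_{-J}\le C2^{-J\alpha}2^{J/\tau}2^{-J/s}\|m\|_{\ell_\tau}\le C2^{-J(1/s-1/p)}[g]_0 .
$$

The constants in the two error estimates do not depend on $J$. Taking $J$ large completes the proof. ∎

## 4. Jackson and Bernstein inequalities

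We can now prove the main theorem. It contains all five identities of [10, Theorem 4.1]. There, the three that involve $\Psi$ assume $\Theta\ge c>0$, with $R$ even or infinite in (4.1) and $R=2$ in (4.2).

**Theorem 4.1.** *Let $X(\Psi)$ be a spline framelet system of order $r$, as in Section 2.1. Let $1<p<\infty$, $0<\gamma<\alpha<r$, $1/\tau=\alpha+1/p$ and $0<q\le\infty$, and let $B_\tau^\alpha(L_\tau)$ be the homogeneous space of Section 2.2. If $\mathcal D$ is any of*
$$
X_R(\phi_r),\quad \overline X(\phi_r),\quad X_R(\Psi),\quad \overline X(\Psi),\qquad 1\le R\le\infty,
$$
*then*
$$
\mathcal A_q^\gamma(L_p,\mathcal D)=\big(L_p,B_\tau^\alpha(L_\tau)\big)_{\gamma/\alpha,q}.\tag{4.1}
$$
*Moreover,*
$$
B_\tau^\alpha(L_\tau)=\mathcal K_\tau^\tau(L_p,X_R(\Psi)),\qquad 1\le R<\infty.\tag{4.2}
$$
*Both identities hold with equivalent quasi-norms.*

By Section 2.3, identity (4.1) follows from (2.3) and (2.2), which we prove in Sections 4.1 and 4.2. Identity (4.2) is proved in Section 4.3.

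### 4.1. Bernstein inequalities

This is Petrushev's inequality for free knot splines [13], which can be read off from Lemma 2.3. The elements of $\mathcal D$ are compactly supported piecewise polynomials with a bounded number of pieces. So every $S\in\Sigma_n(\mathcal D)$ equals a.e. a sum $\sum_i\pi_i\chi_{I_i}$ over at most $Cn$ disjoint bounded intervals, with $\pi_i\in\Pi_r$. Integrate Lemma 2.3 against $t^{-\alpha\tau-1}dt$, using $\beta>\alpha$, and apply Hölder's inequality twice:
$$
|S|_B^\tau\le C\sum_i|I_i|^{-\alpha\tau}\|S\|_{L_\tau(I_i)}^\tau\le C\sum_i\|S\|_{L_p(I_i)}^\tau\le Cn^{1-\tau/p}\|S\|_p^\tau .
$$
Since $1-\tau/p=\alpha\tau$, this is (2.3).

### 4.2. Jackson inequalities

Let $f\in B$, and write $f=Tc$ as in Theorem 3.1. Keep the $n$ coefficients of largest modulus. The others are bounded by $n^{-1/\tau}\|c\|_{\ell_\tau}$, so Lemma 2.2 gives
$$
\sigma_n(f,X(\Psi))_p\le Cn^{-(1-\tau/p)/\tau}\|c\|_{\ell_\tau}\le Cn^{-\alpha}|f|_B .
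$$
For some fixed $\kappa$, each framelet is a combination of at most $\kappa$ elements of $X(\phi_r)$. Every $\mathcal D$ in the theorem contains $X(\Psi)$ or $X(\phi_r)$, and hence $\sigma_{\kappa n}(f,\mathcal D)_p\le\sigma_n(f,X(\Psi))_p$. This proves (2.2) for $n\ge\kappa$. For $n<\kappa$, use $\|f\|_p\le C|f|_B$.

### 4.3. Sparsity of framelet expansions

Since $X(\Psi)\subset X_R(\Psi)$, Theorem 3.1 gives $B\hookrightarrow\mathcal K_\tau^\tau(L_p,X_R(\Psi))$.

Conversely, let $c$ be finitely supported. The terms of level $j$ in $(T_Rc)(\cdot/R)$ add up to a function $f_{j+1}\in\mathcal S_{j+1}$. Their supports have bounded overlap, so
$$
[f_{j+1}]_{j+1}^\tau\le C\sum_{\psi,k}|c_{\psi,j,k}|^\tau .
$$
Dilation by $R$ only multiplies $|\cdot|_B$ by a constant. Thus Proposition 2.4(a) gives $|T_Rc|_B\le C\|c\|_{\ell_\tau}$.

Now let $f$ be an $L_p$ limit of such sums $S_n$ with $\|c\|_{\ell_\tau}\le M$. Passing to a subsequence, we may assume $S_n\to f$ a.e. Fatou's lemma gives $\omega_l(f,t)_\tau\le\liminf_n\omega_l(S_n,t)_\tau$, and a second application gives $|f|_B\le CM$. This proves (4.2) and completes the proof of Theorem 4.1. ∎

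## 5. Additional remarks and conclusion

### 5.1. The inhomogeneous Besov space

Suppose that $f\in L_\tau$ and $|f|_B<\infty$. The proof of Proposition 2.4(b) still applies, because the first inequality in (2.6) already shows that $g_j\to0$ as $j\to-\infty$. Hence $f\in L_p$. The space with quasi-norm $\|f\|_\tau+|f|_B$ is therefore $L_\tau\cap B$. By (4.2), it equals $L_\tau\cap\mathcal K_\tau^\tau(L_p,X(\Psi))$.

### 5.2. Oversampling and vanishing moments

Theorem 4.1 also contains [10, Theorem 4.2], without the requirement that $\alpha$ be smaller than the number of vanishing moments. This is consistent with [10, Example 5.3]. That example rules out writing certain wavelets as finite sums of framelets of a single level, whereas our expansions may use all levels.

### 5.3. Conclusion

The proof uses three properties of the frame: the generators are splines, they have compact support, and they satisfy (2.1). Our expansion comes from an infinite iteration, so we do not recover the linear-time algorithm that [10, Section 6] obtains for the twice oversampled system.

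## References

[1] C. de Boor. The polynomials in the linear span of integer translates of a compactly supported function. *Constr. Approx.*, 3:199–208, 1987.

[2] L. Borup, R. Gribonval, and M. Nielsen. Bi-framelet systems with few vanishing moments characterize Besov spaces. *Appl. Comput. Harmon. Anal.*, 17(1):3–28, 2004.

[3] L. Borup and M. Nielsen. Approximation with wave packets generated by a refinable function. *Proc. Amer. Math. Soc.*, 133(8):2409–2418, 2005.

[4] I. Daubechies, B. Han, A. Ron, and Z. Shen. Framelets: MRA-based constructions of wavelet frames. *Appl. Comput. Harmon. Anal.*, 14(1):1–46, 2003.

[5] R. A. DeVore, B. Jawerth, and V. Popov. Compression of wavelet decompositions. *Amer. J. Math.*, 114(4):737–785, 1992.

[6] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer-Verlag, Berlin, 1993.

[7] R. A. DeVore and V. A. Popov. Interpolation of Besov spaces. *Trans. Amer. Math. Soc.*, 305:397–414, 1988.

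[8] R. DeVore and A. Ron. Approximation using scattered shifts of a multivariate function. *Trans. Amer. Math. Soc.*, 362:6205–6229, 2010.

[9] V. I. Filippov and P. Oswald. Representation in $L_p$ by series of translates and dilates of one function. *J. Approx. Theory*, 82:15–29, 1995.

[10] R. Gribonval and M. Nielsen. On approximation with spline generated framelets. *Constr. Approx.*, 20(2):207–232, 2004. Numbering follows the version HAL inria-00567338.

[11] L. I. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.*, 36:505–510, 1972.

[12] R. S. Laugesen. Affine synthesis onto $L^p$ when $0<p\le1$. *J. Fourier Anal. Appl.*, 14:235–266, 2008. arXiv:math/0703313.

[13] P. Petrushev. Direct and converse theorems for spline and rational approximation and Besov spaces. In *Function Spaces and Applications (Lund, 1986)*, pages 363–377. Springer, Berlin, 1988.

[14] P. Petrushev. Bases consisting of rational functions of uniformly bounded degrees or more general functions. *J. Funct. Anal.*, 174(1):18–75, 2000.

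[15] P. Petrushev. Multivariate $n$-term rational and piecewise polynomial approximation. *J. Approx. Theory*, 121:158–197, 2003.
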